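# A Short Proof of the Regret Bound for Safe Decision Making: A Convex Combination Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof that BAN-SOLO, the algorithm of Bernasconi, Cacciamani, Gatti and Trovò, is safe and has regret $\mathcal O(\sqrt T)$ with high probability. One convex combination and the Cauchy–Schwarz inequality replace the polar sets, epigraphs and set-convergence estimates of the original analysis. The published statement omits some hypotheses and is false without them. Our argument proves the $\mathcal O(\sqrt T)$ guarantee on every instance where it is valid, and it yields the published constant under four explicit conditions, none of which can be dropped.

## 1 Introduction

A learning agent deployed in a critical task must respect safety requirements before it knows which strategies meet them. Bernasconi et al. [2022] model this with an unknown linear utility and an unknown linear cost that must remain in a given interval. Their algorithm, BAN-SOLO, plays optimistically among the strategies it can certify as safe. Their main result, Theorem 3, bounds its regret by $\mathcal O(\sqrt T)$ when the confidence regions shrink at rate $1/\sqrt t$. The proof computes the polars of the true and certified safe sets and compares their vertices. It then returns to the original sets through a lemma of Dümbgen and Walther [1996], and passes through epigraphs to compare optimal values.

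We replace all of these steps by exhibiting one certified strategy with high utility. The idea of moving toward a strictly feasible point is not ours. It underlies the error bound of Robinson [1975] and is standard for safe linear bandits. Amani et al. [2019] use the same selection rule after an exploration phase, and measure the certified set along the direction of the optimum. Pacchiano et al. [2021], whose argument is closest to ours, mix the optimum with a known safe action. They take the largest certified mixing weight, bound it from below, and enlarge the reward confidence region to absorb the loss. Hutchinson et al. [2023, 2024] treat more general constraints by shrinking and rescaling sets. Those works must also handle confidence widths that depend on the action. In the present setting the weight can be written down in advance, the strictly safe point need not be known, and the regions need no enlargement. The resulting proof takes a few lines and relies on none of the results above.

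## 2 Preliminaries

This section fixes the model and recalls the published bound. All norms are Euclidean.

### 2.1 Decision Making with Costs and Confidence Regions

Strategies form a bounded convex set $\mathcal X\subset\mathbb R^n$. A strategy $x$ has utility $u(x)=\langle x,y^\star\rangle$ and cost $c(x)=\langle x,\omega^\star\rangle$, where $y^\star$ and $\omega^\star$ are unknown. It is *safe* if $\alpha\le c(x)\le\beta$, and *strictly safe* if both inequalities are strict. Let $\mathcal X^\star$ be the set of safe strategies. The agent knows a nonempty subset $\mathcal X^0\subseteq\mathcal X^\star$. With $u^\star=\sup_{\mathcal X^\star}u$, the regret of the plays $x^1,\dots,x^T$ is

$$R^T=\sum_{t=1}^T\big(u^\star-u(x^t)\big).$$

At round $t$ the agent has confidence regions $\mathcal Y^t$ and $\mathcal W^t$. Put $\varepsilon_t=K/\sqrt t$, where $K=K(\delta)>0$, and write $B(v,r)$ for a closed ball. We assume that the event

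$$\mathcal E:\qquad y^\star\in\mathcal Y^t\subseteq B(y^\star,\varepsilon_t)\quad\text{and}\quad\omega^\star\in\mathcal W^t\subseteq B(\omega^\star,\varepsilon_t)\quad\text{for all }t\le T$$

has probability at least $1-\delta$. This is the hypothesis of Bernasconi et al. [2022, Theorem 3], with its inclusions understood to hold simultaneously. Indeed, a nonempty set is within Hausdorff distance $\varepsilon$ of $\{v\}$ exactly when it lies in $B(v,\varepsilon)$.

**Additional Notation** We set $\psi=\min\{|\alpha|,|\beta|\}$ and

$$D=\sup_{x\in\mathcal X^\star}\|x\|,\qquad R=\sup_{x,x'\in\mathcal X^\star}\|x-x'\|,\qquad V=\sup_{x,x'\in\mathcal X^\star}\big(u(x)-u(x')\big)\le R\|y^\star\|.$$

### 2.2 The Published Bound

The conclusion stated by Bernasconi et al. [2022, Theorem 3] is

$$R^T\le\Big(\frac{3R^2}{\psi}+D\Big)K\sqrt T.\tag{1}$$

It cannot hold without further hypotheses. The original proof works with $\alpha<0<\beta$, and its use of polarity presupposes $0\in\mathcal X$. It also omits a factor $\|y^\star\|$ and bounds $\sum_{t\le T}t^{-1/2}$ by $\sqrt T$ rather than $2\sqrt T$. These comments concern the workshop paper; we make no claim about its later journal version in *Intelligenza Artificiale*.

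### 2.3 Structure of the paper

Section 3 constructs the certified strategy. Section 4 deduces a regret bound for arbitrary $\mathcal X$ and $[\alpha,\beta]$, and then (1). These two sections contain the whole proof. Section 5 shows that the added hypotheses are needed.

## 3 Exploiting Convex Combinations to Certify Safety

The strategies certified at round $t$ are

$$\mathcal X^t=\{x\in\mathcal X:\ \langle x,\omega\rangle\in[\alpha,\beta]\ \text{ for all }\omega\in\mathcal W^t\}.\tag{2}$$

On $\mathcal E$ we have $\mathcal X^t\subseteq\mathcal X^\star$, because $\omega^\star\in\mathcal W^t$. Say that $z\in\mathcal X$ has *margin* $\gamma>0$ if $c(z)\in[\alpha+\gamma,\beta-\gamma]$. A short step toward such a point takes any safe strategy into $\mathcal X^t$.

**Lemma 1.** *Let $z$ have margin $\gamma$, and suppose that $\theta:=D\varepsilon_t/\gamma\le1$. On $\mathcal E$, for every $x\in\mathcal X^\star$, the point $p=(1-\theta)x+\theta z$ belongs to $\mathcal X^t$.*

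*Proof.* By convexity $p\in\mathcal X$, and by linearity $c(p)\in[\alpha+\theta\gamma,\beta-\theta\gamma]$. In particular $p$ is safe, so $\|p\|\le D$. Every $\omega\in\mathcal W^t$ therefore satisfies $|\langle p,\omega\rangle-c(p)|\le D\varepsilon_t=\theta\gamma$, which gives $\langle p,\omega\rangle\in[\alpha,\beta]$. □

## 4 Algorithm and Regret

At round $t$, BAN-SOLO forms the set (2) and plays

$$x^t\in\arg\max_{x\in\mathcal X^t}U^t(x),\qquad\text{where }U^t(x)=\sup_{y\in\mathcal Y^t}\langle x,y\rangle.$$

As in the original description, the maximum is assumed to be attained. That description specifies no move when $\mathcal X^t$ is empty, and we then let the agent play any point of $\mathcal X^0$.

**Theorem 1.** *Suppose that some strategy $z$, not necessarily known to the agent, has margin $\gamma>0$. On $\mathcal E$, and hence with probability at least $1-\delta$, every play of BAN-SOLO is safe and*

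$$R^T\le2D\Big(1+\frac V\gamma\Big)K\sqrt T.$$

*Proof.* Each $x^t$ lies in $\mathcal X^t$ or in $\mathcal X^0$, so it is safe and $\|x^t\|\le D$. Fix $t$ and $x\in\mathcal X^\star$, and let $\theta=D\varepsilon_t/\gamma$. If $\theta\le1$, the point $p$ of Lemma 1 gives

$$u(x)-\theta V\ \le\ u(p)\ \le\ U^t(p)\ \le\ U^t(x^t)\ \le\ u(x^t)+D\varepsilon_t.\tag{3}$$

The four steps use, in order, $u(x)-u(z)\le V$, $y^\star\in\mathcal Y^t$, $p\in\mathcal X^t$, and Cauchy–Schwarz. Taking the supremum over $x$,

$$u^\star-u(x^t)\le\theta V+D\varepsilon_t=D(1+V/\gamma)\,\varepsilon_t.$$

This also holds if $\theta>1$, since the left side is at most $V$. Now sum over $t$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. □

The theorem puts no restriction on the signs of $\alpha$ and $\beta$, and none of the sets has to be a polytope. Choosing $z=0$ gives the published constant.

**Corollary 1.** *Assume*

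$$\text{(A1) }\ 0\in\mathcal X,\qquad\text{(A2) }\ \alpha<0<\beta,\qquad\text{(A3) }\ \|y^\star\|\le1,\qquad\text{(A4) }\ \psi\le R.$$

*Then $\mathcal X^t$ is never empty, and on $\mathcal E$ every play is safe and (1) holds.*

*Proof.* The origin lies in every $\mathcal X^t$ and has margin $\psi$. Also $V\le R$ and $D\le R\le R^2/\psi$. Hence $2D(1+V/\psi)\le2R^2/\psi+2D\le3R^2/\psi+D$. □

**Remark 1.** Given (A1) and (A2), condition (A4) is automatic if $\|\omega^\star\|\le1$ and some strategy is unsafe. The segment from $0$ to that strategy contains a safe point $x$ of cost $\alpha$ or $\beta$, so $\psi\le|c(x)|\le D\le R$.

**Remark 2.** Under (A1)–(A3), the point $p=(1-\min\{\theta,1\})x$, with $\theta=D\varepsilon_t/\psi$, lies in $\mathcal X^t$ in every round on $\mathcal E$. It satisfies $u(x)-u(p)\le\theta D$. Thus $u^\star-\sup_{\mathcal X^t}u\le D^2\varepsilon_t/\psi$, which is the estimate of Bernasconi et al. [2022, Theorem 2] with $D^2$ in place of $3R^2$. Using this $p$ in (3) replaces $V$ by $D$. So Corollary 1 also holds with $R$ read as $D$ throughout, which is how their Appendix C defines it.

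## 5 Necessity of the Assumptions

The only hypothesis that Theorem 1 adds is the existence of a strictly safe strategy. Without one, the guarantee survives in just one degenerate case, which the same argument covers. Both results of this section are proved in Appendix A.

**Proposition 1.** *Suppose that no strategy is strictly safe.*

*(i) If $0\in\mathcal X^\star$ and $u^\star=0$, then on $\mathcal E$ every play is safe and $R^T\le2DK\sqrt T$.*

*(ii) Otherwise, there are polytopes $\mathcal Y^t,\mathcal W^t$ satisfying $\mathcal E$ for which either every $\mathcal X^t$ is empty, or $R^T=Tu^\star$ with $u^\star>0$.*

Likewise, no condition can be deleted from Corollary 1.

**Proposition 2.** *For each of (A1)–(A4), there is an instance satisfying the other three on which (1) fails. In these instances $\mathcal E$ holds surely, all sets are polytopes, and BAN-SOLO has a unique maximizer in every round.*

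## 6 Conclusions

The regret bound for BAN-SOLO follows from one observation: moving a safe strategy a fraction $D\varepsilon_t/\gamma$ of the way toward a strategy of margin $\gamma$ makes it certifiably safe. The move loses at most the same fraction of the utility range, and optimism loses at most $D\varepsilon_t$ more. This proves the $\mathcal O(\sqrt T)$ guarantee wherever it is valid, and recovers the published constant once the missing hypotheses are supplied.

## References

S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *Advances in Neural Information Processing Systems*, 32, 2019. arXiv:1908.05814.

M. Bernasconi, F. Cacciamani, N. Gatti, and F. Trovò. A general framework for safe decision making: A convex duality approach. *NeurIPS ML Safety Workshop*, 2022.

L. Dümbgen and G. Walther. Rates of convergence for random approximations of convex sets. *Advances in Applied Probability*, 28(2):384–393, 1996.

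S. Hutchinson, B. Turan, and M. Alizadeh. The impact of the geometric properties of the constraint set in safe optimization with bandit feedback. *Learning for Dynamics and Control*, 2023. arXiv:2305.00889.

S. Hutchinson, B. Turan, and M. Alizadeh. Directional optimism for safe linear bandits. *International Conference on Artificial Intelligence and Statistics*, 2024. arXiv:2308.15006.

A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang. Stochastic bandits with linear constraints. *International Conference on Artificial Intelligence and Statistics*, 2021. arXiv:2006.10185.

S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13(2):271–273, 1975.

## A Proofs Omitted from Section 5

*Proof of Proposition 1.* By (2), $0\in\mathcal X^t$ if and only if $0\in\mathcal X^\star$.

(i) The plays are safe because $\mathcal X^t\subseteq\mathcal X^\star$. The last three inequalities of (3), with $p=0$, give $u^\star=0\le u(x^t)+D\varepsilon_t$. Sum over $t$.

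(ii) Take $\mathcal Y^t=\{y^\star\}$, and let $\mathcal W^t$ be the cube with center $\omega^\star$ and half-side $\varepsilon_t/\sqrt n$. For $x\ne0$, the values $\langle x,\omega\rangle$ with $\omega\in\mathcal W^t$ fill an interval having $c(x)$ in its interior. A nonzero point of $\mathcal X^t$ would thus be strictly safe, so $\mathcal X^t\subseteq\{0\}$. If $0\notin\mathcal X^\star$, every $\mathcal X^t$ is empty. If $0\in\mathcal X^\star$, the algorithm always plays $0$, and $u^\star>0$ because we are not in case (i). □

*Proof of Proposition 2.* We give one instance for each condition.

**Without (A1).** Let $\mathcal X=\{1\}\times[0,1]$, $[\alpha,\beta]=[-1,1]$, $\omega^\star=(1,0)$ and $y^\star=(0,1)$. Take $\mathcal Y^t=\{y^\star\}$ and $\mathcal W^t=\{1\}\times[-\varepsilon_t,\varepsilon_t]$. Then $\mathcal X^\star=\mathcal X$ and $R=\psi=u^\star=1$. Certification requires $1+\varepsilon_tx_2\le1$, so $\mathcal X^t=\{(1,0)\}$. Hence $R^T=T$, which violates (1) for large $T$.

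**Without (A2).** Keep the same vectors and regions, but let $\mathcal X=[0,1]^2$ and $[\alpha,\beta]=[1,2]$. Again $\mathcal X^\star=\{1\}\times[0,1]$ and $R=\psi=u^\star=1$. Certification requires $x_1-\varepsilon_tx_2\ge1$, so $\mathcal X^t=\{(1,0)\}$ and $R^T=T$.

**Without (A3).** Let $\mathcal X=[0,1]$, $[\alpha,\beta]=[-1,1]$, $\omega^\star=1$, $y^\star=10$ and $K=1$. Take $\mathcal Y^t=\{10\}$ and $\mathcal W^t=[1,1+\varepsilon_t]$. Since $R=D=\psi=1$, the right side of (1) is $4\sqrt T$. The algorithm plays $x^t=1/(1+\varepsilon_t)$, so

$$R^T=\sum_{t\le T}\frac{10\,\varepsilon_t}{1+\varepsilon_t}\ge5\sum_{t\le T}\varepsilon_t\ge5\sqrt T.$$

**Without (A4).** Let $n=T=100$, $K=1/10$, $\mathcal X=\operatorname{conv}\{0,e_1,\dots,e_{100}\}$ and $[\alpha,\beta]=[-12,12]$. Take $\omega^\star=0$ and $\mathcal W^t=\{0\}$, so that $\mathcal X^t=\mathcal X^\star=\mathcal X$, $D=1$ and $R=\sqrt2$. The right side of (1) is $1.5$.

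Let $y^\star=-0.9\,(\varepsilon_1,\dots,\varepsilon_{100})$, so that $\|y^\star\|\le0.9$ and $u^\star=0$. Let $\mathcal Y^t$ be the segment from $y^\star$ to $y^\star+\varepsilon_te_t$. On $\mathcal X$ we have $U^t(x)=\langle x,y^\star+\varepsilon_te_t\rangle$, and only the $t$-th coefficient of this linear function is positive. Therefore $x^t=e_t$ and

$$R^T=0.09\sum_{t\le100}t^{-1/2}\ge0.09\int_1^{100}s^{-1/2}\,ds=1.62>1.5.\qquad\square$$
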